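\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\wt}{\widetilde}

\title{Nonparametric Bayesian Classification:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coram proved that a prior on random step functions gives an almost surely
consistent posterior for every measurable binary regression function
$f_0:[0,1]\to[0,1]$, provided that the number of steps has a Poisson-like
tail. A short, self-contained proof of this theorem is given. One
application of the Cauchy--Schwarz inequality shows that a draw from the
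posterior stays close to an ordinary histogram, and the histogram is close
to $f_0$. No entropy bound, Kullback--Leibler estimate, or general
consistency theorem is used. The argument also covers geometric tails and
gives an exponential bound. With one more lemma it yields the theorem of
Coram and Lalley, in almost sure form, that no tail condition is needed
when $f_0\not\equiv\frac12$.
\end{abstract}

\section{Introduction}

In binary classification one observes independent pairs $Z_i=(X_i,Y_i)$,
where $X_i$ is a covariate and $Y_i\in\{0,1\}$ is a label. Throughout this
paper $X_i$ is uniform on $[0,1]$, so the only unknown is the regression
function $f_0(x)=\Prob(Y_i=1\mid X_i=x)$. A Bayesian puts a prior on this
function. The posterior is consistent at $f_0$ if, for data generated from
$f_0$, the mass it gives to each neighborhood of $f_0$ tends to one.

\subsection{A Prior on Step Functions}

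Coram~\cite{coram} studied the following prior. Draw a positive integer
$K$ from a distribution $\kappa$, cut $[0,1]$ at $K-1$ independent uniform
points, and give the $K$ pieces independent uniform heights. His main
theorem assumes that $\kappa$ charges every positive integer and that, for
some $\beta>0$,
\begin{equation}\label{e:coram}
\kappa(\{k:k\ge j\})\le \exp(-\beta j\log j)\qquad\text{for all large }j.
\end{equation}
It concludes that the posterior is almost surely consistent at every
measurable $f_0$, in Hellinger distance and in $\cL^p$ for
$1\le p<\infty$.

\subsection{The Approach}

Suppose for a moment that the regression function really is drawn from the
prior. A histogram of the data is then close to that function, except with
exponentially small probability. Now an exponentially unlikely statement
about \emph{a prior draw and the data it generates} remains exponentially
unlikely as a statement about \emph{a posterior draw and data generated by
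$f_0$}. So the histogram is close to the posterior draw. It is also close
to $f_0$, and the triangle inequality finishes the proof.

\subsection{Outline}

Section~\ref{s:lit} reviews earlier work. Section~\ref{s:proof} contains
the whole proof and can be read on its own. Section~\ref{s:discuss}
compares it with the other available proofs. Section~\ref{s:ext}, which is
not needed for Coram's theorem, treats hierarchy priors $\kappa$ with
arbitrary tails.

\section{Literature}\label{s:lit}

This section describes the general theory, then the work on step function
priors, and then what the present argument owes to each.

\subsection{Theoretical Results}

Doob~\cite{doob} proved consistency at almost every parameter under the
prior. Schwartz~\cite{schwartz} obtained it at a given parameter, assuming
prior mass on Kullback--Leibler neighborhoods and the existence of suitable
tests. Barron~\cite{barron88} allowed the tests to ignore a set of
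exponentially small prior mass, and showed that the resulting condition is
also necessary for exponential consistency. He also developed the
comparison of distributions on partitions whose number of cells is of
order $n$~\cite{barron88,barron89}.

Later theorems replace the tests by bracketing entropy~\cite{bsw}, metric
entropy~\cite{ggr}, or summability of square roots of prior masses over a
covering~\cite{walker}. Walker and Hjort~\cite{wh}, and recently Bariletto
and Walker~\cite{bw}, work with bounds on the maximized likelihood ratio.
Gin\'e and Nickl~\cite{gn} avoid entropy by building tests from
concentration inequalities for linear estimators. Kleijn~\cite{kleijn}
turns Bayesian limit statements into frequentist ones by combining
prior-averaged tests with a change of measure that he calls remote
contiguity.

\subsection{Related Bayesian Work}

Diaconis and Freedman~\cite{df} treated step functions with dyadic split
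points and discovered the exceptional role of $f_0\equiv\frac12$. Coram
proved his theorem by verifying the conditions of Barron, Schervish, and
Wasserman~\cite{bsw}. Coram and Lalley~\cite{cl} later proved consistency
in probability for every $\kappa$ with infinite support and every
$f_0\not\equiv\frac12$, through a large deviations analysis of the
predictive probabilities. They remark that almost sure convergence can be
obtained with further work, and that Walker's method appears to need an
exponential tail. Their theorem excludes $f_0\equiv\frac12$, so it does not
contain Coram's.

\subsection{The Contributions of this Paper}

The contribution is the proof, and its closest precedents are the work of
Barron and of Kleijn. Lemma~\ref{l:transfer} is a form of remote
contiguity, obtained by the familiar second moment method. It is stated
for events that involve the parameter and the data together, so that it
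applies directly to the error of an estimator. The use of order $n$ bins
follows Barron, and the use of a linear estimator follows Gin\'e and Nickl.
Lemma~\ref{l:hist} is the regression version of the
Bretagnolle--Huber--Carol inequality, with its usual
proof~\cite[Appendix~A.6]{vw}. I have not seen these ideas combined in this
way, nor the short derivation of the Coram--Lalley theorem in
Section~\ref{s:ext}.

\section{Consistency}\label{s:proof}

This section fixes notation, specifies the prior, and proves the theorem.

\subsection{Notation}

Let $\cF$ be the class of Borel functions $f:[0,1]\to[0,1]$. (A Lebesgue
measurable $f_0$ may be replaced by a Borel version.) Let $\nu$ be the
product of Lebesgue measure and counting measure on
$\cZ=[0,1]\times\{0,1\}$. Each $f\in\cF$ defines a $\nu$-density by
$\wt f(x,1)=f(x)$ and $\wt f(x,0)=1-f(x)$. Under $\Prob_f$, with
expectation $\E_f$, the pairs $Z_i=(X_i,Y_i)$ are independent with density
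$\wt f$. Write $D_n=(Z_1,\dots,Z_n)$. It is enough to work in $\cL^1$,
because the Hellinger distance $d$ and the $\cL^p$ norms satisfy
\begin{equation}\label{e:metrics}
d(\wt f,\wt g)^2=\int\bigl(\wt f^{1/2}-\wt g^{1/2}\bigr)^2d\nu
\le 2\|f-g\|_1,
\qquad \|f-g\|_p^p\le\|f-g\|_1 .
\end{equation}

Call a nonnegative sequence \emph{exponentially small} if its $n$th term is
at most $Ce^{-cn}$ for some $C,c>0$. The only result quoted in this section
is Hoeffding's inequality~\cite{hoeffding}: if $W_1,\dots,W_n$ are i.i.d.\
with values in $[-1,1]$ and $t>0$, then
\begin{equation}\label{e:hoeffding}
\Prob\Bigl(\frac1n\sum_{i=1}^nW_i-\E W_1\ge t\Bigr)\le e^{-nt^2/2}.
\end{equation}

\subsection{Specification of the Prior}

A parameter is a triple $\theta=(k,\mathbf v,\mathbf s)$ with $k\ge1$,
split points $\mathbf v\in[0,1]^{k-1}$, and heights $\mathbf s\in[0,1]^k$.
It represents the step function $f_\theta(x)=s_{1+\#\{j:\,v_j\le x\}}$.
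Write $K$ for the first coordinate of $\theta$. Under the prior $\pi$, $K$
has law $\kappa$ and, given $K$, the pair $(\mathbf v,\mathbf s)$ is
uniform. The posterior $\pi(d\theta\mid D_n)$ is proportional to
$\prod_{i\le n}\wt f_\theta(Z_i)\,\pi(d\theta)$. It is defined for every
data set, since almost surely all heights lie in $(0,1)$.

Fix $f_0\in\cF$. The proof compares two laws for the pair $(\theta,D_n)$:
\begin{itemize}
\item under $Q_n$, draw $\theta$ from the prior and then $D_n$ from
$\Prob_{f_\theta}$;
\item under $P_n$, draw $D_n$ from $\Prob_{f_0}$ and then $\theta$ from the
posterior.
\end{itemize}
Under both laws, the conditional distribution of $\theta$ given $D_n$ is
the posterior.

\subsection{A Consistency Proof}

Two lemmas are needed. The first passes from $Q_n$ to $P_n$.

\begin{lemma}\label{l:transfer}
Suppose that $\kappa$ has infinite support, and let $A_n$ be events
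concerning $(\theta,D_n)$. If $Q_n(A_n)$ is exponentially small, then so is
$P_n(A_n)$.
\end{lemma}

\begin{proof}
Say $Q_n(A_n)\le Ce^{-cn}$, and fix $0<\eta<\min(c/8,1/2)$. Let $U$ be the
set of $\theta$ with all heights in $[\eta,1-\eta]$ and
$\|f_\theta-f_0\|_2<2\eta$. Approximating $f_0$ by a step function and
truncating the heights gives a point of $U$. By adding redundant splits, we
may assume that its number of pieces $k$ has $\kappa(k)>0$. Since
$(\mathbf v,\mathbf s)\mapsto f_\theta$ is continuous into $\cL^2$, $U$
contains a nonempty relatively open subset of
$\{k\}\times[0,1]^{k-1}\times[\eta,1-\eta]^k$, and so $\pi(U)>0$. For
$\theta\in U$,
\[
\int\frac{\wt f_0^{\,2}}{\wt f_\theta}\,d\nu
=1+\int_0^1\frac{(f_0-f_\theta)^2}{f_\theta(1-f_\theta)}\,dx
\le1+\frac{4\eta^2}{\eta/2}\le e^{8\eta}.
\]

Let $\phi=\pi(\{\theta:(\theta,D_n)\in A_n\}\mid D_n)$, a function of the
data with values in $[0,1]$. Then $P_n(A_n)=\E_{f_0}\phi$ and
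$Q_n(A_n)=\int\E_{f_\theta}\phi\;\pi(d\theta)$. For $\theta\in U$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
(\E_{f_0}\phi)^2
=\Bigl(\E_{f_\theta}\Bigl[\phi\prod_{i=1}^n
\frac{\wt f_0(Z_i)}{\wt f_\theta(Z_i)}\Bigr]\Bigr)^2
\le e^{8\eta n}\,\E_{f_\theta}\phi^2\le e^{8\eta n}\,\E_{f_\theta}\phi .
\end{equation}
Integrating over $U$ yields
$\pi(U)P_n(A_n)^2\le e^{8\eta n}Q_n(A_n)\le Ce^{-(c-8\eta)n}$.
\end{proof}

The second lemma concerns a histogram. Fix $t>0$ and divide $[0,1]$ into
$m=\lceil nt^2/4\rceil$ bins of equal length. For $x$ in the bin $B$, and
$f\in\cF$, set
\[
h_n(x)=\frac mn\sum_{i=1}^nY_i\mathbf 1\{X_i\in B\},
\qquad \bar f(x)=m\int_Bf .
\]

\begin{lemma}\label{l:hist}
For every $f\in\cF$, $\Prob_f(\|h_n-\bar f\|_1>t)\le2e^{-nt^2/4}$.
\end{lemma}

\begin{proof}
Let $w$ range over the $2^m$ functions that are constant on each bin with
values $\pm1$. Then
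\[
\|h_n-\bar f\|_1=\max_w\int w\,(h_n-\bar f)
=\max_w\Bigl(\frac1n\sum_{i=1}^nw(X_i)Y_i-\int wf\Bigr).
\]
Since $\E_f[w(X_i)Y_i]=\int wf$, inequality \eqref{e:hoeffding} bounds the
probability by $2^me^{-nt^2/2}\le2e^{-nt^2/4}$.
\end{proof}

Together these give the theorem.

\begin{thm}\label{t:main}
Suppose that $\kappa$ has infinite support and that
$\kappa(\{k:k\ge j\})$ is exponentially small in $j$. Then for every
$f_0\in\cF$ and $\epsilon>0$, the sequence
\[
\E_{f_0}\,\pi(\|f_\theta-f_0\|_1>\epsilon\mid D_n)
\]
is exponentially small. Consequently, $\Prob_{f_0}$-almost surely, the
posterior mass of every Hellinger neighborhood of $\wt f_0$, and of every
$\cL^p$ neighborhood of $f_0$ with $1\le p<\infty$, tends to one.
\end{thm}

\begin{proof}
Take $t=\epsilon/4$. A step function $f_\theta$ equals $\bar f_\theta$
almost everywhere outside the bins that have a split point in their
interior, so $\|f_\theta-\bar f_\theta\|_1\le K/m$. Hence
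\begin{equation}\label{e:triangle}
\|f_\theta-f_0\|_1\le\frac Km+\|\bar f_\theta-h_n\|_1
+\|h_n-\bar f_0\|_1+\|\bar f_0-f_0\|_1 .
\end{equation}
Each of the first two terms exceeds $t$ with exponentially small
$Q_n$-probability. For the first this is the tail assumption, since
$tm\ge nt^3/4$. For the second it is Lemma~\ref{l:hist}, applied given
$\theta$. By Lemma~\ref{l:transfer}, the same is true under $P_n$. The
third term exceeds $t$ with exponentially small $P_n$-probability, by
Lemma~\ref{l:hist} with $f=f_0$. The fourth is nonrandom and tends to zero,
because this holds for step functions, step functions are dense, and
$f\mapsto\bar f$ is an $\cL^1$ contraction.

Thus $P_n(\|f_\theta-f_0\|_1>\epsilon)$, which is the expectation in the
statement, is exponentially small. In particular
$\sum_n\pi(\|f_\theta-f_0\|_1>\epsilon\mid D_n)$ has finite expectation, so
its terms tend to zero almost surely. Apply this to all rational
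$\epsilon>0$ and use \eqref{e:metrics}.
\end{proof}

\begin{remark}
The bound in \eqref{e:coram} is at most $e^{-\beta j}$ for $j\ge3$, so
Theorem~\ref{t:main} contains Coram's theorem. It includes
$f_0\equiv\frac12$ and functions that take the values $0$ and $1$. It also
applies to the geometric priors used in Coram's simulations, which
\eqref{e:coram} excludes.
\end{remark}

\section{Discussion of Consistency Results}\label{s:discuss}

A proof through any of the general theorems in
\cite{barron88,bsw,ggr,walker,bw} has three parts. One verifies that $f_0$
is in the Kullback--Leibler support of the prior. One deduces an almost
sure lower bound for the denominator in Bayes' formula. One then bounds the
numerator, which takes a test, a covering or bracketing of the step
functions, or a uniform bound on their likelihood ratios, together with an
argument that converts this into a bound on the integrated likelihood.
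Citing a general theorem shortens the write-up, but the denominator bound
and the conversion are still needed to prove that theorem.

In Section~\ref{s:proof} the numerator and denominator are never estimated.
The support condition comes down to the formula for the chi-square
divergence between two coins. The denominator bound and the conversion are
both replaced by the single line \eqref{e:cs}, which also disposes of the
models with many steps. The class of step functions is never covered or
bracketed, and the only objects counted are the $2^m$ sign patterns in
Lemma~\ref{l:hist}. One could make a test out of the histogram, in keeping
with Barron's necessity theorem, but \eqref{e:triangle} makes this
unnecessary.

\section{Extensions}\label{s:ext}

The tail of $\kappa$ was used only to bound $P_n(K>tm)$. When
$f_0\not\equiv\frac12$ the data supply this bound, because a prior draw
with many steps averages out to $\frac12$ and the labels do not. The next
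lemma quantifies the averaging.

\begin{lemma}\label{l:flat}
Let $w:[0,1]\to[-1,1]$ be measurable and put $M(f)=\int w\,(2f-1)$. For
$a>0$ and $k$ in the support of $\kappa$,
\[
\pi(M(f_\theta)>a\mid K=k)\le\rho^k,
\qquad\text{where }\rho=\frac{1+a^2}{1+a^2+a^4}<1 .
\]
\end{lemma}

\begin{proof}
By the standard representation of uniform spacings, the pieces
$I_1,\dots,I_k$ may be given lengths $\xi_j/S$, where the $\xi_j$ are
independent standard exponentials, independent of the heights, and
$S=\sum_j\xi_j$. Then $S\,M(f_\theta)=\sum_jc_j(2s_j-1)$, where
$c_j=S\int_{I_j}w$ satisfies $|c_j|\le\xi_j$. The variables $2s_j-1$ are
independent, symmetric, and bounded by one, so
$\E[e^{aSM(f_\theta)}\mid\xi]\le\prod_j\cosh(a\xi_j)$. The probability in
question is therefore at most
\[
\E\,e^{aS(M(f_\theta)-a)}
\le\bigl(\E[e^{-a^2\xi_1}\cosh(a\xi_1)]\bigr)^k
=\Bigl(\frac{1/2}{1+a^2-a}+\frac{1/2}{1+a^2+a}\Bigr)^k=\rho^k .\qedhere
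\]
\end{proof}

This gives the theorem of Coram and Lalley~\cite[Theorem~1]{cl}, with
almost sure convergence.

\begin{thm}\label{t:any}
Suppose that $\kappa$ has infinite support and that $f_0\in\cF$ is not
almost everywhere equal to $\frac12$. Then the conclusions of
Theorem~\ref{t:main} hold at $f_0$.
\end{thm}

\begin{proof}
In Lemma~\ref{l:flat} take $w=\operatorname{sign}(2f_0-1)$ and
$a=\|2f_0-1\|_1/3>0$, so that $M(f_0)=3a$. The statistic
$T_n=\frac1n\sum_{i\le n}w(X_i)(2Y_i-1)$ has mean $M(f)$ under $\Prob_f$.
By Lemma~\ref{l:flat} and \eqref{e:hoeffding},
\begin{align*}
Q_n(K>tm,\ T_n>2a)
&\le\pi(K>tm,\ M(f_\theta)>a)+Q_n(T_n-M(f_\theta)>a)\\
&\le\rho^{tm}+e^{-na^2/2}.
\end{align*}
Lemma~\ref{l:transfer} shows that $P_n(K>tm,\ T_n>2a)$ is exponentially
small. Also $P_n(T_n\le2a)\le e^{-na^2/2}$, by \eqref{e:hoeffding} applied
to $-T_n$. So $P_n(K>tm)$ is exponentially small, and the rest of the proof
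of Theorem~\ref{t:main} applies unchanged.
\end{proof}

\begin{remark}
The two theorems say nothing about $f_0\equiv\frac12$ when the tail of
$\kappa$ is heavier than exponential. Nor do they recover the decay rates
of the predictive probabilities studied in~\cite{cl}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bw} N.~Bariletto and S.~G. Walker (2026). Posterior consistency of
infinite Gaussian mixtures with Kullback--Leibler support.
arXiv:2612.37389.

\bibitem{barron88} A.~R. Barron (1988). The exponential convergence of
posterior probabilities with implications for Bayes estimators of density
functions. Technical Report 7, Department of Statistics, University of
Illinois.

\bibitem{barron89} A.~R. Barron (1989). Uniformly powerful goodness of fit
tests. \emph{Ann. Statist.} \textbf{17}, 107--124.

\bibitem{bsw} A.~Barron, M.~J. Schervish and L.~Wasserman (1999). The
consistency of posterior distributions in nonparametric problems.
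\emph{Ann. Statist.} \textbf{27}, 536--561.

\bibitem{coram} M.~A. Coram (2002). \emph{Nonparametric Bayesian
Classification}. Ph.D. thesis, Stanford University. arXiv:math/0603228.

\bibitem{cl} M.~Coram and S.~P. Lalley (2006). Consistency of Bayes
estimators of a binary regression function. \emph{Ann. Statist.}
\textbf{34}, 1233--1269.

\bibitem{df} P.~Diaconis and D.~A. Freedman (1995). Nonparametric binary
regression with random covariates. \emph{Probab. Math. Statist.}
\textbf{15}, 243--273.

\bibitem{doob} J.~L. Doob (1949). Application of the theory of martingales.
In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS,
Paris.

\bibitem{ggr} S.~Ghosal, J.~K. Ghosh and R.~V. Ramamoorthi (1999).
Posterior consistency of Dirichlet mixtures in density estimation.
\emph{Ann. Statist.} \textbf{27}, 143--158.

\bibitem{gn} E.~Gin\'e and R.~Nickl (2011). Rates of contraction for
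posterior distributions in $L^r$-metrics, $1\le r\le\infty$.
\emph{Ann. Statist.} \textbf{39}, 2883--2911.

\bibitem{hoeffding} W.~Hoeffding (1963). Probability inequalities for sums
of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58},
13--30.

\bibitem{kleijn} B.~J.~K. Kleijn (2021). Frequentist validity of Bayesian
limits. \emph{Ann. Statist.} \textbf{49}, 182--202. arXiv:1611.08444.

\bibitem{schwartz} L.~Schwartz (1965). On Bayes procedures.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{4}, 10--26.

\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner (1996). \emph{Weak
Convergence and Empirical Processes}. Springer, New York.

\bibitem{walker} S.~Walker (2004). New approaches to Bayesian consistency.
\emph{Ann. Statist.} \textbf{32}, 2028--2043.

\bibitem{wh} S.~Walker and N.~L. Hjort (2001). On Bayesian consistency.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{63}, 811--821.

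\end{thebibliography}

\end{document}
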